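\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A short derivation of the continuum limit of periodic neuronal lattices
with gap-junction couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canuto and Cattani obtained a reaction-convection-diffusion system as the limit of
a periodic lattice of FitzHugh-Nagumo neurons, in dimension at most three. Each
neuron is linked to those in a ball and in a half-shell around it, whose radii obey
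two scaling equations. We give a simpler proof of their theorem. One inequality
shows that the half-shell does not contribute to diffusion, so that neither its
thickness nor any moment of order higher than two has to be estimated. The coupling
term converges uniformly for every periodic $C^2$ potential, provided the scaling
equations hold asymptotically. When the half-shell is oriented along a lattice axis,
which is the case worked out in the original paper, only Taylor's formula is used.
The other orientations require a lattice-point estimate, which we also prove.
\end{abstract}

\section{Introduction}
A population of neurons may be far too large to be simulated cell by cell. It is
then convenient to replace it by a continuous medium, governed by a few partial
differential equations; this idea has been applied, e.g., to the granular layer of
the cerebellum~\cite{CSC}. To justify the replacement, one has to identify the limit
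of the interactions as the number $N$ of cells in a fixed region increases.

For electrical synapses, or \textit{gap junctions}, the current between two cells is
a multiple of the difference of their potentials. Canuto and Cattani~\cite{CC}
observed that a non-trivial limit can be reached without rescaling this multiple, by
letting the number of links per neuron grow with $N$. In their model, two-way links
fill a ball and one-way links fill half of a surrounding shell. Their main result
(Theorem~4.8 in dimension one, Theorem~5.1 in dimensions two and three; our
references are to the arXiv version) states that the coupling term tends to a
convection-diffusion operator. Their one-dimensional proof determines the growth of
both radii and of their difference, and uses it to estimate the third and fourth
order terms of a Taylor expansion. The multi-dimensional proof is sketched for a
half-shell oriented along a coordinate axis, and the general orientation is asserted
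to follow. We know of no other proof. Related limits, for different models, are
studied in~\cite{Crevat,IgnatRossi,OV}.

The simplification proposed here comes from a single remark: the second moment of
the shell is at most its radius times its first absolute moment. The radius tends to
zero, while the first moment is bounded because it measures the convection speed.
Hence, a second order expansion on the ball and a first order expansion on the
half-shell are enough, in every dimension and with two derivatives instead of four.

The other ingredients are not new. That the limit of a short-range coupling is
decided by its first two moments is a classical principle in the approximation of
diffusions by Markov chains (see, e.g.,~\cite[Sect.~11.2]{SV}). The use of the
symmetries of the ball and the construction of the one-dimensional radii
follow~\cite{CC}, and are proved again below. For oblique orientations we use the
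standard method of lattice-point theory, namely smoothing, Poisson summation and
exponential sums (see~\cite{Hlawka,CI}, and~\cite{Zheng} for sums with polynomial
weights). Deeper results on the distribution of lattice points on spheres, such
as~\cite{Duke}, are not needed.

The paper proceeds as follows. Section~\ref{sec:model} sets up the model, and
Section~\ref{sec:core} contains the main argument, which settles the case of a
lattice axis. Section~\ref{sec:1d} checks that it applies to the one-dimensional
radii of~\cite{CC}. Section~\ref{sec:md} supplies two points which are not proved
in~\cite{CC}: the passage to an arbitrary orientation, and the existence of suitable
radii in dimensions two and three. As in~\cite{CC}, the limit refers to the coupling
term; in addition, we show at the end that the trajectories of the network converge
to any classical solution of the limit system whose initial data they approximate.

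\section{The FitzHugh-Nagumo network}\label{sec:model}
Let $m\in\{1,2,3\}$ and $h=1/n$. We place $N=n^m$ neurons at the points $x_i$ of the
lattice $h\Z^m$, taken modulo $\Z^m$; all functions of $x$ are $\Z^m$-periodic.
Given a unit vector $\nu\in\R^m$ and radii $0\le Q_N^D\le Q_N^C$, we define the
ball, the shell and the half-shell
\begin{gather*}
\K_N^D=\{k\in\Z^m:\|k\|\le Q_N^D\}\;,\qquad
\Sh_N=\{k\in\Z^m:Q_N^D<\|k\|\le Q_N^C\}\;,\\
\K_N^C=\{k\in\Sh_N:k\cdot\nu\ge0\}\;.
\end{gather*}
For a fixed $d>0$, the coupling term is
\[
A_Nv(x)=d\sum_{k\in\K_N^D\cup\K_N^C}\bigl(v(x+hk)-v(x)\bigr)\;.
\]
At $x=x_i$ it involves only the nodal values $v_j=v(x_j)$, and it is the quantity
denoted by $-(L_Gv)_i$ in~\cite{CC}. The network evolves according to
\begin{equation}\label{eq:net}
\dot v_i=f(v_i,r_i)+A_Nv(x_i)\;,\qquad \dot r_i=g(v_i,r_i)\;,
\end{equation}
where $f(v,r)=-v(a-v)(1-v)-r$ and $g(v,r)=bv-cr$, with $a,b,c>0$, are the
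FitzHugh-Nagumo kinetics~\cite{FitzHugh}.

The radii are selected by means of the sums
\[
\varphi(Q)=\sum_{\|k\|\le Q}k_1^2\;,\qquad
\psi(Q)=\sum_{\|k\|\le Q,\ k_1\ge0}k_1=\frac12\sum_{\|k\|\le Q}|k_1|\;.
\]
\begin{definition}
Let $d^*>0$ and $c^*\ge0$. The radii are called admissible if, as $N\to\infty$,
\begin{equation}\label{eq:adm}
\begin{aligned}
d_N^*&:=\tfrac14dh^2\bigl(\varphi(Q_N^D)+\varphi(Q_N^C)\bigr)\to d^*\;,\\
c_N^*&:=dh\bigl(\psi(Q_N^C)-\psi(Q_N^D)\bigr)\to c^*\;.
\end{aligned}
\end{equation}
\end{definition}
Theorem~5.1 of~\cite{CC} assumes the equalities $d_N^*=d^*$ and $c_N^*=c^*$, which
are a special case of~\eqref{eq:adm}. Since $\varphi$ and $\psi$ are integer-valued,
these equalities cannot always be achieved, whereas we shall see that admissible
radii always exist.

\section{Asymptotics of the diffusive coupling}\label{sec:core}
Let the radii be admissible. By Riemann sums,
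$\varphi(Q)\sim\gamma Q^{m+2}$ as $Q\to\infty$, where
$\gamma=\int_{\|y\|\le1}y_1^2\dd y$.\footnote{We write $X\sim Y$ if $X/Y\to1$,
$X\lesssim Y$ if eventually $X\le CY$ for some constant $C$, and $X\simeq Y$ if
$X\lesssim Y\lesssim X$.}
Since $2d_N^*\le dh^2\varphi(Q_N^C)\le4d_N^*$, we have
\begin{equation}\label{eq:local}
Q_N^C\simeq h^{-2/(m+2)}\;,\qquad\text{whence}\qquad R_N:=hQ_N^C\to0\;.
\end{equation}
The key inequality is now immediate:
\begin{equation}\label{eq:key}
s_N:=dh^2\sum_{k\in\Sh_N}k_1^2\ \le\ R_N\,dh\sum_{k\in\Sh_N}|k_1|
=2R_Nc_N^*\to0\;.
\end{equation}

\begin{proposition}\label{prop:core}
Set $\hat c_N=dh\sum_{k\in\K_N^C}k$. For admissible radii and every periodic
$v\in C^2$,
\[
A_Nv-d^*\Delta v-\hat c_N\cdot\nabla v\to0\qquad\text{uniformly as }N\to\infty\;.
\]
\end{proposition}
\begin{proof}
Let $M$ be a bound for the Hessian of $v$, and $\omega$ its modulus of continuity,
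both in the operator norm. The sets $\K_N^D$ and $\Sh_N$ are invariant under
permutations and sign changes of the coordinates. In particular,
$\sum_{\K_N^D}k=0$ and $\sum_{\K_N^D}kk^T=\varphi(Q_N^D)I$. Put
$D_N=\frac12dh^2\varphi(Q_N^D)$. Taylor's formula, to second order on the ball and
to first order on the half-shell, gives
\begin{align*}
|A_Nv-D_N\Delta v-\hat c_N\cdot\nabla v|
&\le\frac{dh^2}2\Bigl(\omega(R_N)\sum_{k\in\K_N^D}\|k\|^2
   +M\sum_{k\in\Sh_N}\|k\|^2\Bigr)\\
&=mD_N\,\omega(R_N)+\tfrac m2Ms_N\;.
\end{align*}
By~\eqref{eq:local} and~\eqref{eq:key}, $D_N=d_N^*-s_N/4\to d^*$ and the right-hand
side tends to zero.
\end{proof}

It only remains to identify the convective velocity, i.e., to show that
\begin{equation}\label{eq:drift}
\hat c_N\to c^*\nu\;.
\end{equation}
If $\nu=\pm e_j$ is a coordinate direction, the components of $\hat c_N$ orthogonal
to $\nu$ cancel by reflection, and $\hat c_N=c_N^*\nu$ exactly. In this case the
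proof is complete.

\section{One-dimensional networks}\label{sec:1d}
Let $m=1$ and $\nu=1$. On the non-negative integers, $\varphi$ and $\psi$ agree with
the polynomials $p(x)=x(x+1)(2x+1)/3$ and $q(x)=x(x+1)/2$. The radii
of~\cite[Definition~4.5]{CC} are obtained by rounding to the nearest integers the
real solution $0\le x\le y$ of
\begin{equation}\label{eq:1d}
\tfrac14dh^2\bigl(p(x)+p(y)\bigr)=d^*\;,\qquad dh\bigl(q(y)-q(x)\bigr)=c^*\;.
\end{equation}
This solution exists and is unique for large $N$. Indeed, the second equation makes
$y$ a continuous increasing function of $x\ge0$, with $y(0)\lesssim N^{1/2}$, and
the left-hand side of the first one then increases strictly from $O(N^{-1/2})$ to
infinity.

The first equation gives $y\lesssim N^{2/3}$. Rounding therefore changes the values
of $p$ by $O(N^{4/3})=o(h^{-2})$ and those of $q$ by $O(N^{2/3})=o(h^{-1})$, so the
rounded radii are admissible. By Section~\ref{sec:core}, we have proved the
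following statement, which contains Theorem~4.8 of~\cite{CC}.

\begin{theorem}
Let $m=1$, $\nu=1$, $d^*>0$, $c^*\ge0$, and let the radii be obtained by rounding
the solution of~\eqref{eq:1d}. For every periodic $v\in C^2$, one has
$A_Nv\to d^*v''+c^*v'$ uniformly. In particular, if $x_{i(N)}\to\hat x$, then
$A_Nv(x_{i(N)})\to d^*v''(\hat x)+c^*v'(\hat x)$. \qed
\end{theorem}

\section{Multi-dimensional networks}\label{sec:md}
Let $m=2$ or $m=3$. An oblique $\nu$ cannot be reduced to $e_1$ by a rotation,
because the lattice would rotate as well. For instance, if $m=2$, $Q_N^D=\sqrt2$ and
$Q_N^C=2$, then $\hat c_N=c_N^*(1,1)$ for every $\nu$ with positive components. To
obtain~\eqref{eq:drift}, we show that the points of $\Sh_N$ become evenly spread
over all directions.

\subsection{Lattice points in a thin shell}
We write $\ee(t)=\exp(2\pi it)$ and $\widehat F(\xi)=\int F(y)\ee(\xi\cdot y)\dd y$,
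and we denote by $\chi_P$ the indicator function of the ball $\|y\|\le P$. We use
two textbook facts. The first one (see~\cite[Ch.~IV]{SW}) is that
$|\widehat\chi_P(\xi)|\le CP^{1/2}\|\xi\|^{-3/2}$ for $m=2$, whereas for $m=3$
\begin{equation}\label{eq:ball}
\widehat\chi_P(\xi)=-\frac{P\cos(2\pi P\|\xi\|)}{\pi\|\xi\|^2}
+\frac{\sin(2\pi P\|\xi\|)}{2\pi^2\|\xi\|^3}\;.
\end{equation}
The second one is van der Corput's fourth derivative test
(see~\cite[Theorem~5.13]{Titchmarsh} or~\cite[eq.~(1)]{HB}): if a real function
$u\in C^4$ satisfies $0<\lambda\le|u^{(4)}|\le A\lambda$ on an interval $J$ of
length $L\ge1$, then
\begin{equation}\label{eq:vdc}
\Bigl|\sum_{j\in J\cap\Z}\ee(u(j))\Bigr|
\le C_A\bigl(L\lambda^{1/14}+L^{3/4}\lambda^{-1/14}\bigr)\;.
\end{equation}

\begin{proposition}\label{prop:count}
Let $m\in\{2,3\}$ and
$E(F,\alpha)=\sum_{k\in\Z^m}F(k)\ee(\alpha\cdot k)-\widehat F(\alpha)$. Then
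$E(\chi_Q,\alpha)=o(Q^{m/2})$ as $Q\to\infty$, uniformly for $\|\alpha\|\le1/2$.
\end{proposition}
\begin{proof}
Fix $0<\tau<1$ and put $\eps=\tau Q^{1-m/2}$. Let $\eta\ge0$ be a smooth function of
integral one supported in the unit ball, and set
$F_\pm=\chi_{Q\pm\eps}*\eps^{-m}\eta(\cdot/\eps)$. Since $F_-\le\chi_Q\le F_+$,
\[
|E(\chi_Q,\alpha)|\le|E(F_+,\alpha)|+E(F_+,0)-E(F_-,0)+2\int(F_+-F_-)\dd y\;.
\]
The last term is at most $C\tau Q^{m/2}$, with $C$ independent of $\tau$. As $\tau$
is arbitrary, it suffices to prove that $E(F_\pm,\alpha)=o(Q^{m/2})$ for fixed
$\tau$, along any sequence of pairs $(Q,\alpha)$ with $Q\to\infty$ and
$\|\alpha\|\le1/2$. With $P=Q\pm\eps$, Poisson's summation formula gives
\[
E(F_\pm,\alpha)=\sum_\xi\widehat\chi_P(\xi)\,\widehat\eta(\eps\xi)\;.
\]
Here and below $\xi$ runs over $\alpha+(\Z^m\setminus\{0\})$, so that
$\|\xi\|\ge1/2$. If $m=2$, then $\eps=\tau$ is fixed and $\widehat\eta$ decays
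rapidly, so the sum is $O(Q^{1/2})$ and we are done.

If $m=3$, then $\eps\to0$, and~\eqref{eq:ball} yields
\[
E(F_\pm,\alpha)=-\frac P{\pi\eps}\,T(G)+O(\log Q)\;,\qquad
T(G):=\eps^3\sum_\xi G(\eps\xi)\cos(2\pi P\|\xi\|)\;,
\]
where $G(y)=\widehat\eta(y)/\|y\|^2$. Since $P/\eps\simeq Q^{3/2}$, we have to show
that $T(G)\to0$.

We first replace $G$ by the indicator function of a box. Observe that
\[
\partial_1^4\|y\|=3(y_2^2+y_3^2)(4y_1^2-y_2^2-y_3^2)/\|y\|^7\;,
\]
and that the numerator vanishes on a closed set $Z$ of measure zero. Let $U$ be a
compact box with sides parallel to the axes, disjoint from $Z$. On $\eps^{-1}U$, the
phase $P\|\xi\|$ has a fourth derivative in $\xi_1$ of size $\simeq P\eps^3\simeq\eps$.
The points $\xi\in\eps^{-1}U$ lie on $O(\eps^{-2})$ segments parallel to $e_1$, of
length $\simeq\eps^{-1}$. By~\eqref{eq:vdc}, each segment contributes
$O(\eps^{-13/14})$ to the sum, whence $T(\mathbf 1_U)=O(\eps^{1/14})\to0$.

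Finite linear combinations $G_0$ of such indicators are dense in $L^1(\R^3)$, and
for each of them
\[
\limsup|T(G)|\le\lim\,\eps^3\sum_\xi|G-G_0|(\eps\xi)=\|G-G_0\|_{L^1}\;.
\]
The Riemann sums converge by dominated convergence: $|G-G_0|$ is continuous almost
everywhere and bounded by $C\|y\|^{-2}(1+\|y\|)^{-2}$, and $\|y\|\le3\|\eps\xi\|$ on
the cube of side $\eps$ centered at $\eps\xi$. Thus $T(G)\to0$.
\end{proof}

Let $\sigma$ be the uniform probability measure on the unit sphere. By rotational
symmetry, $\int_{y\cdot\nu\ge0}y\dd\sigma=\kappa\nu$, with $\kappa>0$ independent of
$\nu$. Let $V_N$ be the volume of the region $Q_N^D<\|y\|\le Q_N^C$.

\begin{proposition}\label{prop:shell}
Let $m\in\{2,3\}$. Assume that $Q_N^D\sim Q_N^C\to\infty$ and that
$\max(\#\Sh_N,V_N)\gtrsim(Q_N^C)^{m/2}$. Then, for every unit vector $\nu$,
\[
c_N^*\sim\kappa\,dh\,Q_N^CV_N\qquad\text{and}\qquad\hat c_N/c_N^*\to\nu\;.
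\]
\end{proposition}
\begin{proof}
Write $Q=Q_N^C$, and apply Proposition~\ref{prop:count} to both radii. The choice
$\alpha=0$ gives $\#\Sh_N\sim V_N\gtrsim Q^{m/2}$. The choice $\alpha=\theta/Q$, for
any fixed $\theta\in\R^m$, then gives
\[
\frac1{\#\Sh_N}\sum_{k\in\Sh_N}\ee(\theta\cdot k/Q)\to\int\ee(\theta\cdot y)\dd\sigma\;.
\]
By L\'evy's continuity theorem, the uniform probability measure on $\Sh_N/Q$ tends
weakly to $\sigma$. Since $\sigma\{y\cdot\nu=0\}=0$, it follows that
$\hat c_N/(dhQV_N)\to\kappa\nu$. The case $\nu=e_1$ is the first claim, and division
gives the second one.
\end{proof}

\subsection{The limit model}
We can now prove~\eqref{eq:drift} for admissible radii and any $\nu$. If $c^*=0$, it
is enough to note that $\|\hat c_N\|\le dh\sum_{\Sh_N}\|k\|\le2mc_N^*$. If $c^*>0$,
Proposition~\ref{prop:shell} applies. Indeed, \eqref{eq:key} gives
$\varphi(Q_N^D)\sim\varphi(Q_N^C)$, hence $Q_N^D\sim Q_N^C$, while~\eqref{eq:local}
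gives
\[
\#\Sh_N\ge\frac{c_N^*}{dhQ_N^C}\simeq(Q_N^C)^{m/2}\;.
\]

To see that admissible radii exist, define $Q_N^D$, and then $Q_N^C$, by
\begin{equation}\label{eq:radii}
\tfrac12\gamma\,dh^2(Q_N^D)^{m+2}=d^*\;,\qquad\kappa\,dh\,Q_N^DV_N=c^*\;.
\end{equation}
Then $V_N\lesssim(Q_N^D)^{m/2}$, so that $Q_N^C\sim Q_N^D$ and $d_N^*\to d^*$. If
$c^*=0$ the shell is empty; otherwise $V_N\simeq(Q_N^C)^{m/2}$, and
Proposition~\ref{prop:shell} gives $c_N^*\to c^*$. Together with
Proposition~\ref{prop:core}, this proves the following statement, which contains
Theorem~5.1 of~\cite{CC}.

\begin{theorem}\label{th:md}
Let $m\in\{2,3\}$, $d^*>0$, $c^*\ge0$, and let $\nu$ be any unit vector. For any
admissible radii, e.g.\ those given by~\eqref{eq:radii}, and every periodic
$v\in C^2$,
\[
A_Nv\to d^*\Delta v+c^*\nu\cdot\nabla v\qquad\text{uniformly as }N\to\infty\;.
\]
Thus, the continuum limit of the network~\eqref{eq:net} is the system
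\begin{equation}\label{eq:pde}
\frac{\partial v}{\partial t}=f(v,r)+d^*\Delta v+c^*\nu\cdot\nabla v\;,\qquad
\frac{\partial r}{\partial t}=g(v,r)
\end{equation}
with periodic boundary conditions. \qed
\end{theorem}

\begin{remark}
The growth laws stated in~\cite{CC} for $m=2,3$ follow from the proof.
By~\eqref{eq:local}, $Q_N^D\sim Q_N^C\simeq N^{2/(m(m+2))}$, so each neuron has
$\simeq N^{2/(m+2)}$ links. If $c^*>0$, Proposition~\ref{prop:shell} and
$V_N\simeq(Q_N^C)^{m-1}(Q_N^C-Q_N^D)$ give
$Q_N^C-Q_N^D\simeq N^{(2-m)/(m(m+2))}$. Note also that no proof changes if
$\K_N^C$ is defined by the strict inequality $k\cdot\nu>0$.
\end{remark}

\subsection{Convergence of the trajectories}
The theorems of~\cite{CC} are now proved. As a complement, the usual maximum
principle argument transfers the convergence from the coupling term to the solutions.

\begin{proposition}
Let $m\in\{1,2,3\}$ and let the radii be admissible. Let $(v,r)$ be a periodic
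solution of~\eqref{eq:pde} for $0\le t\le t_0$, such that $v$, $r$, their time
derivatives and the first two spatial derivatives of $v$ are continuous in $(x,t)$.
Let $(v_i,r_i)$ solve~\eqref{eq:net}, and set
\[
w_i=v_i-v(x_i,\cdot)\;,\qquad z_i=r_i-r(x_i,\cdot)\;,\qquad
W_N=\max_i\max(|w_i|,|z_i|)\;.
\]
If $W_N(0)\to0$, then $W_N\to0$ uniformly in $[0,t_0]$.
\end{proposition}
\begin{proof}
The errors estimated above depend on $v$ only through $\max\|\nabla v\|$, $M$ and
$\omega$, which are controlled uniformly in time. Hence
$\delta_N:=\max_{x,t}|A_Nv-d^*\Delta v-c^*\nu\cdot\nabla v|\to0$. Let $\Lambda\ge0$
be an upper bound for $\partial_vf=-3v^2+2(1+a)v-a$. Whenever $\pm w_i=W_N$, we have
$\pm A_Nw(x_i)\le0$, and so $\pm\dot w_i\le(\Lambda+1)W_N+\delta_N$. Whenever
$\pm z_i=W_N$, we have $\pm\dot z_i\le bW_N$. The right derivative of $W_N$ is
therefore at most $CW_N+\delta_N$, with $C=\max(\Lambda+1,b)$, and Gronwall's lemma
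gives $W_N(t)\le(W_N(0)+t\delta_N)\exp(Ct)$. This bound also shows that the solution
of~\eqref{eq:net} exists in the whole of $[0,t_0]$.
\end{proof}

\section{Conclusions}
In the network of Canuto and Cattani with admissible radii, the ball alone produces
diffusion and the half-shell alone produces convection. This separation is the
content of inequality~\eqref{eq:key}, and it reduces the continuum limit to Taylor's
formula and to the computation of one vector, the first moment of the half-shell.
For a lattice axis that vector is given by symmetry. For the other orientations, in
dimensions two and three, it is given by the even distribution of lattice points in
the shell.

\begin{thebibliography}{99}
\bibitem{CC} C.~Canuto and A.~Cattani, The derivation of continuum limits of neuronal
networks with gap-junction couplings, \textit{Netw. Heterog. Media} 9 (2014),
111--133; arXiv:1307.2730.
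\bibitem{CSC} A.~Cattani, S.~Solinas and C.~Canuto, A hybrid model for the
computationally-efficient simulation of the cerebellar granular layer,
\textit{Front. Comput. Neurosci.} 10 (2016).
\bibitem{CI} F.~Chamizo and H.~Iwaniec, On the sphere problem, \textit{Rev. Mat.
Iberoamericana} 11 (1995), 417--429.
\bibitem{Crevat} J.~Crevat, Asymptotic limit of a spatially-extended mean-field
FitzHugh-Nagumo model, arXiv:1906.08073.
\bibitem{Duke} W.~Duke, Hyperbolic distribution problems and half-integral weight
Maass forms, \textit{Invent. Math.} 92 (1988), 73--90.
\bibitem{FitzHugh} R.~FitzHugh, Impulses and physiological states in theoretical
models of nerve membrane, \textit{Biophys. J.} 1 (1961), 445--466.
\bibitem{HB} D.~R.~Heath-Brown, A new $k$-th derivative estimate for exponential sums
via Vinogradov's mean value, \textit{Tr. Mat. Inst. Steklova} 296 (2017), 95--110;
arXiv:1601.04493.
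\bibitem{Hlawka} E.~Hlawka, \"Uber Integrale auf konvexen K\"orpern I,
\textit{Monatsh. Math.} 54 (1950), 1--36.
\bibitem{IgnatRossi} L.~I.~Ignat and J.~D.~Rossi, A nonlocal convection-diffusion
equation, \textit{J. Funct. Anal.} 251 (2007), 399--437.
\bibitem{OV} J.~Oyarz\'un and M.~Veneroni, Well-posedness and discrete-to-continuum
convergence of the Kirchhoff Network model, arXiv:2609.18351.
\bibitem{SW} E.~M.~Stein and G.~Weiss, \textit{Introduction to Fourier Analysis on
Euclidean Spaces}, Princeton University Press, 1971.
\bibitem{SV} D.~W.~Stroock and S.~R.~S.~Varadhan, \textit{Multidimensional Diffusion
Processes}, Springer, 1979.
\bibitem{Titchmarsh} E.~C.~Titchmarsh, \textit{The Theory of the Riemann
Zeta-Function}, 2nd ed., Oxford University Press, 1986.
\bibitem{Zheng} F.~Zheng, Gauss sphere problem with polynomials, arXiv:1312.0108.
\end{thebibliography}

\end{document}
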